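# A polynomial time algorithm for box constrained quadratic problems with monotone parametric solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a symmetric matrix $Q$ *monotone* if there is a vector $h>0$ such that, for every $c$ and every box, the global minimizer of $\frac12x^TQx+c^Tx-\lambda h^Tx$, wherever it is unique, is componentwise nondecreasing in $\lambda$. We prove that every box constrained quadratic problem with rational data and a monotone Hessian can be solved exactly in polynomial time. The vector $h$ need not be known. The objective may be neither convex nor submodular, and may have any number of negative eigenvalues. The algorithm minimizes a convex function of $2n$ switching times, each value of which is given by a linear program. We also characterize monotone Hessians by a maximum principle, which for a given rational $h$ can be tested in polynomial time. Without monotonicity, a single positive entry above the diagonal of the Hessian already makes the problem NP-hard.

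**Keywords** Nonconvex quadratic programming, box constraints, parametric solutions, maximum principle, polynomial time algorithms.

**AMS - 2020 Math. Subj. Class.** 90C20, 90C26, 90C31, 90C33, 90C60.

## 1 Introduction

Cambini and Sodini [5], extending the convex case treated in [3], minimize over a box the function

$$\tfrac12x^TDx+c^Tx+\tfrac12k(h^Tx+h_0)^2,$$

with $D$ positive diagonal and $k$ of either sign. After a reduction to $h>0$, they show that the optimal solution on the level $h^Tx+h_0=\xi$ is componentwise nondecreasing in $\xi$. For this reason their algorithm needs at most $2n-1$ iterations, whether or not the problem is convex.

Here we ask which Hessians have such a monotonicity property, and whether the property alone makes global minimization tractable. Let $Q$ be any symmetric matrix, let $l\le u$ be finite, and consider

$$P:\quad \min\ f(x)=\tfrac12x^TQx+c^Tx,\qquad l\le x\le u .$$

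For $h>0$, let $P_\lambda$ be the same problem with objective $f(x)-\lambda h^Tx$.

**Definition 1.1** The pair $(Q,h)$ is *monotone* if, for all $c$, all $l\le u$ and all $\lambda<\lambda'$ such that $P_\lambda$ and $P_{\lambda'}$ have unique global minimizers $x$ and $x'$, we have $x\le x'$. The matrix $Q$ is *monotone* if $(Q,h)$ is monotone for some $h>0$.

A minimizer of $P_\lambda$ is optimal on its own level of $h^Tx$, and this level is nondecreasing in $\lambda$. Hence the definition covers every Hessian whose optimal level solutions behave as in [5] for all data.

Monotone solutions change their set of active bounds at most $2n$ times. For indefinite $Q$ this does not give an algorithm, since the global minimizer jumps and sensitivity analysis cannot detect the jumps. Nevertheless we prove the following results.

- For rational data and monotone $Q$, an exact global minimizer of $P$ can be found in deterministic polynomial time, without knowing $h$ (Theorem 4.2).
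- A pair $(Q,h)$ is monotone if and only if it satisfies a maximum principle. For rational pairs this can be decided in polynomial time (Theorem 4.1 and Corollary 4.1).
- Problem $P$ is NP-hard when $Q$ has one positive entry above the diagonal and is not required to be monotone (Theorem 5.1).

Two subclasses have been studied before. The first consists of positive definite matrices with monotone pivoting paths. Pang and Chandrasekaran [17] and Morris and Lawrence [16] relate them to the hidden Z-matrices of Mangasarian [15]; see also [6, 18]. That theory computes Karush-Kuhn-Tucker (KKT) points, which is not enough when $Q$ is indefinite.

The second consists of the matrices with nonpositive off-diagonal entries. For these $f$ is submodular, and monotonicity is a theorem of Topkis [20]. The published general methods take time polynomial in the inverse of the error [1, 2]. Exact methods are known in special cases [4, 12], and the exact complexity is listed as open in [4].

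Theorem 4.2 covers both subclasses. Its main content lies outside them, where $Q$ is indefinite and no change of signs makes $f$ submodular (Subsection 4.3). There, restricting the variables to a grid as in [1, 2] can produce an NP-hard problem (Remark 4.1). Other polynomial cases, such as those of [7, 11], restrict the rank or the graph of $Q$; we restrict neither.

Sections 2 and 3 solve a basic problem in which an algebraic certificate is given. Section 4 converts the general monotone problem to this form. The algorithm uses the ellipsoid method, and we do not claim that it is strongly polynomial or practical.

Vector inequalities, maxima and positive parts $v^+$ are componentwise. The vector of ones is $e$, and $e_j$ is the $j$-th unit vector. A *Z-matrix* is a square matrix with nonpositive off-diagonal entries. We use the following standard fact [6, Section 3.11]:

$$A\text{ is a Z-matrix and }Av>0\text{ for some }v>0\quad\Longrightarrow\quad A^{-1}\text{ exists and }A^{-1}\ge0. \tag{1.1}$$

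We also use that rational linear programs are solvable in polynomial time and, when they have an optimum, have an optimal solution of polynomial encoding length [19].

## 2 Solution algorithm for the certified problem

**Definition 2.1** Let $h>0$. A *certificate* for $(Q,h)$ is a matrix $X$ such that

$$X\ \text{ and }\ Y=QX\ \text{ are Z-matrices},\qquad X^Th=e. \tag{2.1}$$

By (1.1), a certificate satisfies $X^{-1}\ge0$.

In this section the box is $[0,1]^n$ and a certificate is given. We denote by $f^*$ the optimal value, and set

$$\gamma=1+\sum_{i,j}|Q_{ij}|+\sum_i|c_i| .$$

### 2.1 Ordered paths approach

Consider the convex subsets of the plane

$$\Gamma_U=\{1\}\times[0,\infty),\qquad \Gamma_M=[0,1]\times\{0\},\qquad \Gamma_L=\{0\}\times(-\infty,0].$$

Their union $\Gamma$ is totally ordered by the componentwise order, with $\Gamma_U$ at the top and $\Gamma_L$ at the bottom. We write $(x,\nu)\in\Gamma^n$ if $(x_j,\nu_j)\in\Gamma$ for every $j$, and define

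$$r(x,\nu)=Qx+c+\nu,\qquad \ell(x,\nu)=\tfrac12\left(c^Tx-e^T\nu^+\right).$$

The KKT conditions of $P$ say that $(x,\nu)\in\Gamma^n$ and $r(x,\nu)=0$. On $\Gamma^n$ we have $x^T\nu=e^T\nu^+$, and therefore

$$f(x)=\ell(x,\nu)+\tfrac12x^Tr(x,\nu). \tag{2.2}$$

In particular $f=\ell$ at KKT points, a classical observation [8].

An *ordered path* is a function $\pi:\tau\mapsto(x(\tau),\nu(\tau))$ from $(0,1]$ to $\Gamma^n$ which has finitely many constant steps and whose $2n$ components are nonincreasing. Its points need not satisfy $r=0$. For $\tau\in[0,1]$ put

$$\bar x(\tau)=\int_0^\tau x,\qquad \bar\nu(\tau)=\int_0^\tau\nu,\qquad \rho(\tau)=\int_0^\tau r=Q\bar x(\tau)+\tau c+\bar\nu(\tau).$$

The *excess* and the *cost* of the path are

$$\sigma(\pi)=\max_{j,\ 0\le\tau\le1}\ \big(X^T\rho(\tau)\big)_j,\qquad J(\pi)=\int_0^1\ell(x(\tau),\nu(\tau))\,d\tau+\tfrac12(e^Th)\,\sigma(\pi).$$

Since $\rho(0)=0$, the excess is nonnegative.

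**Lemma 2.1** *Every ordered path satisfies*

$$J(\pi)\ \ge\ \int_0^1f(x(\tau))\,d\tau\ \ge\ f^*.$$

*Proof* Write $\sigma=\sigma(\pi)$. Multiplying $X^T\rho(\tau)\le\sigma e$ by $X^{-T}\ge0$ gives $\rho(\tau)\le\sigma h$.

Let the steps end at $\tau_1<\dots<\tau_m=1$, let $x^1\ge\dots\ge x^m$ be the values of $x$ on them, and put $x^{m+1}=0$. Summation by parts gives

$$\int_0^1x^Tr=\sum_{k=1}^m(x^k-x^{k+1})^T\rho(\tau_k)\le\sigma h^Tx^1\le\sigma e^Th .$$

The result follows by integrating (2.2). □

### 2.2 A convex reformulation

Let $\mathcal D=\{(p,q)\in\mathbb R^{2n}:\ 0\le p\le q\le e\}$. An ordered path *has switching times* $(p,q)\in\mathcal D$ if, for every $j$,

$$(x_j(\tau),\nu_j(\tau))\in\begin{cases}\Gamma_U&\text{for }0<\tau\le p_j,\\ \Gamma_M&\text{for }p_j<\tau\le q_j,\\ \Gamma_L&\text{for }q_j<\tau\le1.\end{cases} \tag{2.3}$$

Define

$$\Lambda(p,q)=\inf\{J(\pi):\ \pi\text{ is an ordered path with switching times }(p,q)\}.$$

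One such path has $\nu=0$, with $x_j=1$ on $(0,p_j]$ and $x_j=0$ afterwards. Its cost bounds $\Lambda$ from above, and Lemma 2.1 bounds $\Lambda$ from below. Thus

$$|\Lambda(p,q)|\le\beta:=\gamma\Big(1+e^Th\,\max_{i,j}|X_{ij}|\Big)\qquad\text{on }\mathcal D. \tag{2.4}$$

**Lemma 2.2** *The infimum $\Lambda(p,q)$ is attained by a path with at most $2n+1$ steps. For rational data and rational $(p,q)$, such a path can be found by solving a linear program of polynomial size.*

*Proof* Let $0=\tau_0<\dots<\tau_m=1$ be the distinct numbers among $0$, $1$, the $p_j$ and the $q_j$. Then $m\le2n+1$. Take an ordered path with switching times $(p,q)$, and replace it on each interval $(\tau_{k-1},\tau_k]$ by its average $(x^k,\nu^k)$ there.

The new path is nonincreasing. It satisfies (2.3), because the three parts of $\Gamma$ are convex. The integral of $\ell$ is unchanged, because $\nu_j^+$ is linear on each part. The new $\rho$ is the piecewise linear interpolation of the old one at the points $\tau_k$, so the excess does not increase.

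It therefore suffices to minimize

$$\sum_{k=1}^m(\tau_k-\tau_{k-1})\,\ell(x^k,\nu^k)+\tfrac12(e^Th)\,\sigma$$

subject to (2.3), to $(x^1,\nu^1)\ge\dots\ge(x^m,\nu^m)$, to $\sigma\ge0$, and to

$$X^T\sum_{i=1}^k(\tau_i-\tau_{i-1})\,r(x^i,\nu^i)\le\sigma e\qquad(k=1,\dots,m).$$

Condition (2.3) fixes the sign of each $\nu_j^k$, so this is a linear program. It is feasible, and it is bounded below by Lemma 2.1. □

The next theorem is the central step. Chains of points and monotone rearrangements also underlie the convex extensions of Lovász [14] and Bach [2]. Those extensions integrate $f$ itself, and are convex only when $f$ is submodular. Here we integrate the separable function $\ell$, and all interaction between variables is confined to the excess.

**Theorem 2.1** *If $X$ is a certificate for $(Q,h)$, then $\Lambda$ is convex on $\mathcal D$ and $\min_{\mathcal D}\Lambda=f^*$.*

*Proof* A global minimizer, together with its multipliers, defines a constant path with $r=0$. This path has cost $f^*$ and admits switching times in $\{0,1\}^{2n}$. With Lemma 2.1, this proves the second assertion.

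For convexity, let $\pi^1,\pi^2$ be ordered paths with switching times $(p^1,q^1)$ and $(p^2,q^2)$. Let $\theta_1,\theta_2>0$ with $\theta_1+\theta_2=1$. We construct a new path $\pi$, one coordinate at a time.

Fix $j$. For $s=1,2$, list the steps of $(x^s_j,\nu^s_j)$, splitting them at $p_j^s$ and $q_j^s$ if necessary. Label each step $U$, $M$ or $L$ according to (2.3), and multiply its duration by $\theta_s$. Each of the two lists is sorted, first by label in the order $U,M,L$, and then by nonincreasing value in $\Gamma$. Merge them into one sorted list, keeping the internal order of both. The merged list has total duration $1$ and defines $(x_j,\nu_j)$.

Doing this for every $j$ gives an ordered path $\pi$ with switching times $\theta_1(p^1,q^1)+\theta_2(p^2,q^2)$. Since $\ell$ is separable,

$$\int_0^1\ell(\pi)=\theta_1\int_0^1\ell(\pi^1)+\theta_2\int_0^1\ell(\pi^2). \tag{2.5}$$

It remains to bound the excess. Suppose that $t_1,t_2\in[0,1]$ and $\theta_1t_1+\theta_2t_2=\tau$. Then, for every $i$,

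$$\bar x_i(\tau)\ge\theta_1\bar x^1_i(t_1)+\theta_2\bar x^2_i(t_2),\qquad \bar\nu_i(\tau)\ge\theta_1\bar\nu^1_i(t_1)+\theta_2\bar\nu^2_i(t_2). \tag{2.6}$$

Indeed, each right-hand side is the integral of the nonincreasing function $x_i$ or $\nu_i$ over a subset of $(0,1]$ of measure $\tau$. Among such subsets, $(0,\tau]$ gives the largest integral.

Now fix $j$ and $\tau$. In the merged list for coordinate $j$, the interval $(0,\tau]$ consists of an initial part of each original list. Let $\theta_1t_1$ and $\theta_2t_2$ be the durations of these two parts. With this choice, both inequalities in (2.6) are equalities for $i=j$.

Since $Q$ is symmetric, $X^TQ=Y^T$, and so

$$\big(X^T\rho(\tau)\big)_j=\sum_iY_{ij}\,\bar x_i(\tau)+\sum_iX_{ij}\,\bar\nu_i(\tau)+\tau\,(X^Tc)_j .$$

For $i\ne j$ both $Y_{ij}$ and $X_{ij}$ are nonpositive. Using (2.6) for these indices, and equality for $i=j$, we obtain

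$$\big(X^T\rho(\tau)\big)_j\le\theta_1\big(X^T\rho^1(t_1)\big)_j+\theta_2\big(X^T\rho^2(t_2)\big)_j\le\theta_1\sigma(\pi^1)+\theta_2\sigma(\pi^2).$$

This holds for all $j$ and $\tau$. Together with (2.5), it gives $J(\pi)\le\theta_1J(\pi^1)+\theta_2J(\pi^2)$. Choosing $\pi^1$ and $\pi^2$ optimal proves convexity. □

### 2.3 Solution algorithm

The input consists of rational $Q,c,h$, a rational certificate $X$, and a rational accuracy $\eta\in(0,1)$.

**Algorithm-C**

1) Find a rational $(p,q)\in\mathcal D$ with $\Lambda(p,q)\le f^*+\eta$ by the ellipsoid method, evaluating $\Lambda$ by Lemma 2.2.

2) Compute an optimal path for $(p,q)$.

3) Among its at most $2n+1$ points $x^k$, return one with the smallest value of $f$.

□

### 2.4 Correctness and complexity

We use the theorem on optimization from membership [9, Section 4.3], in the following form. Let $K$ be a compact convex set which contains a given ball and is contained in another given ball. Suppose an oracle correctly asserts, for any rational point, either that it belongs to $K$ or that it is not interior to $K$. Let $z$ be a rational linear function and let $\delta>0$ be rational. Then one can find, in oracle-polynomial time, a rational point $y$ within distance $\delta$ of $K$ such that $z(y)\le z(y')+\delta$ for every $y'$ whose $\delta$-ball lies in $K$.

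**Theorem 2.2** *Algorithm-C returns $\tilde x\in[0,1]^n$ with $f(\tilde x)\le f^*+\eta$, in time polynomial in the encoding length of $Q,c,h,X,\eta$.*

*Proof* By Lemmas 2.1 and 2.2, only step 1) needs justification. Put

$$K_0=\{(p,q,z):\ (p,q)\in\mathcal D,\ \Lambda(p,q)\le z\le\beta+2\},$$

and let $K$ be its closure. By Theorem 2.1, $K_0$ is convex and the minimum of $z$ on $K$ is $f^*$. By (2.4), $K$ is bounded and contains the ball of radius $1/5$ around $a=(e/3,\,2e/3,\,\beta+1)$.

Lemma 2.2 decides membership of rational points in $K_0$ in polynomial time. Since $\operatorname{int}K\subseteq K_0\subseteq K$, this is an oracle of the required kind.

Let $\delta<1/10$, and let $y$ be the point given by the quoted theorem. If $y^*$ minimizes $z$ on $K$, then the $\delta$-ball around $(1-5\delta)y^*+5\delta a$ lies in $K$. Hence $z(y)\le f^*+O(\delta\beta)$.

The point $(1-10\delta)y+10\delta a$ is interior to $K$, so it belongs to $K_0$. Its last coordinate is also at most $f^*+O(\delta\beta)$. The implied constants are absolute, so it suffices to take $\delta$ equal to a small constant multiple of $\eta/\beta$. □

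## 3 Exact solutions for the certified problem

In this section we remove the error $\eta$. The argument is of a standard kind, based on the encoding length of KKT points (compare [21]). It does not use the certificate.

**Lemma 3.1** *For any rational problem $P$ on $[0,1]^n$, one can compute in polynomial time a rational $\eta\in(0,1)$ with the following property. From any rational feasible $\tilde x$ with $f(\tilde x)\le f^*+\eta$, an exact global minimizer can be computed in polynomial time.*

*Proof* For a pattern $s\in\{U,M,L\}^n$, let $\Gamma_s$ be the polyhedron of all $(x,\nu)$ with $(x_j,\nu_j)\in\Gamma_{s_j}$ for every $j$. On it $\ell$ is linear. By (2.2), every feasible point of the linear program

$$\min\{\ell(x,\nu):\ (x,\nu)\in\Gamma_s,\ r(x,\nu)=0\} \tag{3.1}$$

has value $f(x)\ge f^*$. For a pattern of a global minimizer the optimal value is $f^*$. Thus $f^*$ is rational, of polynomial encoding length. The same is then true of

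$$\delta_s=\min\{\delta:\ (x,\nu)\in\Gamma_s,\ \|r(x,\nu)\|_\infty\le\delta,\ \ell(x,\nu)\le f^*+\delta\}.$$

So we can compute, from the input length alone, a number $\delta_0>0$ of polynomial encoding length such that every $\delta_s$ is either $0$ or at least $\delta_0$. Choose $\eta\in(0,1)$ with $(n+2)\gamma\sqrt{2\eta}<\delta_0$.

Given $\tilde x$, put $g=\nabla f(\tilde x)$ and let $\hat x$ be the projection of $\tilde x-g/\gamma$ on the box. Set

$$\Delta=\hat x-\tilde x,\qquad \hat\nu=-g-\gamma\Delta .$$

The optimality conditions of the projection give $(\hat x,\hat\nu)\in\Gamma^n$ and $\hat\nu_i\Delta_i\ge0$. Hence $g_i\Delta_i\le-\gamma\Delta_i^2$, and

$$-\eta\le f(\tilde x+\Delta_ie_i)-f(\tilde x)\le-\tfrac12\gamma\Delta_i^2 .$$

Therefore $\|\Delta\|_\infty\le\sqrt{2\eta}$. Since $r(\hat x,\hat\nu)=(Q-\gamma I)\Delta$, we get $\|r(\hat x,\hat\nu)\|_\infty\le2\gamma\sqrt{2\eta}$. Moreover $\|\nabla f\|_1\le\gamma$ on the box, so (2.2) gives

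$$\ell(\hat x,\hat\nu)\le f^*+\eta+(n+1)\gamma\sqrt{2\eta}.$$

Take a pattern $s$ with $(\hat x,\hat\nu)\in\Gamma_s$. These bounds show that $\delta_s<\delta_0$, so $\delta_s=0$. Solving (3.1) for this pattern yields a global minimizer. □

Theorem 2.2 and Lemma 3.1 together solve the certified problem exactly in polynomial time.

## 4 The general monotone problem

We now show that certificates account for all monotone Hessians, up to an arbitrarily small perturbation.

### 4.1 Characterizing monotone pairs

The last step of the next proof is the exchange argument of Topkis [20]. The preceding steps show that the inequality it needs holds at the two minimizers, although $f$ need not be submodular.

**Lemma 4.1** *Suppose that $(Q,h)$ has a certificate and that $\lambda<\lambda'$. Then $x\le x'$ for every global minimizer $x$ of $P_\lambda$ and every global minimizer $x'$ of $P_{\lambda'}$.*

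*Proof* Put

$$t=\lambda'-\lambda,\quad a=(x'-x)^+,\quad b=(x-x')^+,\quad v=Qa-th,\quad w=Qb .$$

Let $g$ and $g'$ be the gradients of the two objectives at $x$ and $x'$, so that $g'-g=v-w$.

If $a_j>0$, then $x_j<u_j$ and $x'_j>l_j$. Hence $g_j\ge0\ge g'_j$, and $v_j\le w_j$. In the same way, $b_j>0$ implies $v_j\ge w_j$. Let $m=\max(v,w)$. Since $a_jb_j=0$, every index $j$ satisfies at least one of the following:

i) $a_j=0$ and $m_j=v_j$;

ii) $b_j=0$ and $m_j=w_j$.

In case i), the sign conditions (2.1) give

$$(X^Tm)_j\le(X^Tv)_j=\sum_{i\ne j}Y_{ij}a_i-t\le0 .$$

In case ii), they give $(X^Tm)_j\le(X^Tw)_j=\sum_{i\ne j}Y_{ij}b_i\le0$. Thus $X^Tm\le0$, so $m\le0$, and in particular $Qb\le0$.

The points $x-b$ and $x'+b$ are feasible. Replacing $x$ and $x'$ by them changes the sum of the two objective values by

$$(g'-g)^Tb+b^TQb=a^TQb-t\,h^Tb .$$

This is negative unless $b=0$. □

**Theorem 4.1** *For symmetric $Q$ and $h>0$, the following are equivalent:*

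a) *$(Q,h)$ is monotone;*

b) *for all vectors $\mu\ge0$ and scalars $t\ge0$, if $(Q\mu)_i\le th_i$ for every $i$ with $\mu_i>0$, then $Q\mu\le th$;*

c) *$(Q+\varepsilon I,h)$ has a certificate for every $\varepsilon>0$.*

Condition b) is a finite form of Frostman's maximum principle in potential theory [13], here for kernels of arbitrary sign and inertia. For positive definite $Q$, the link between monotone paths and matrices such as $X$ is essentially that of [16, 17].

*Proof* a) ⇒ b). Suppose that b) fails, and choose a violation $(\mu,t)$ whose support $S=\{i:\mu_i>0\}$ has minimum size. After increasing $t$ slightly, we have an index $j\notin S$ with

$$t>0,\qquad (Q\mu)_i<th_i\quad(i\in S),\qquad (Q\mu)_j>th_j. \tag{4.1}$$

Take $c=0$ and the box given by $|x_i|\le\mu_i$ for $i\ne j$ and $|x_j|\le\delta$.

First let $\delta=0$. Let $x$ minimize $P_t$, and put $d=\mu-x\ge0$. If $d_i>0$, then $i\in S$ and $x_i$ is below its upper bound. Hence $(Qx)_i\ge th_i$, and so $(Qd)_i<0$. If the support of $d$ is smaller than $S$, then $(d,0)$ is not a violation of b), and therefore $Qd\le0$. In either case, $(Qd)_i\le0$ for all $i\in S$.

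The objective of $P_t$ at $\mu$, minus its value at $x$, equals

$$\tfrac12(\mu+x)^TQd-t\,h^Td .$$

The vector $\mu+x$ is nonnegative and vanishes outside $S$, so this difference is negative unless $d=0$. Thus $\mu$ is the unique minimizer.

By compactness, for small $\delta>0$ every minimizer of $P_t$ is close to $\mu$. By (4.1), the gradient there is negative on $S$ and positive at $j$. So the only minimizer is $\mu-\delta e_j$. By symmetry, the only minimizer of $P_{-t}$ is $-\mu+\delta e_j$. Coordinate $j$ decreases as $\lambda$ goes from $-t$ to $t$, contradicting a).

b) ⇒ c). Put $Q'=Q+\varepsilon I$ and fix $j$. Consider the system

$$\mu\ge0,\qquad \mu_j=0,\qquad (Q'\mu)_i\le h_i\quad(i\ne j),\qquad (Q'\mu)_j\ge h_j .$$

A solution would have $(Q\mu)_i<h_i$ on its support, so b) would apply with some $t\in[0,1)$. This would give $(Q'\mu)_j=(Q\mu)_j<h_j$. Hence the system is infeasible.

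By Farkas' lemma there is $y\ge0$ with

$$\sum_{i\ne j}y_iQ'_{ik}-y_jQ'_{jk}\ge0\quad(k\ne j),\qquad \sum_{i\ne j}y_ih_i-y_jh_j<0 .$$

Define $\xi_j=y_j$, and $\xi_i=-y_i$ for $i\ne j$. Then $\xi$ and $Q'\xi$ are nonpositive outside position $j$, and $h^T\xi>0$. Take $\xi/h^T\xi$ as column $j$ of $X$.

c) ⇒ a). Let $x,x'$ be as in Definition 1.1. For $\varepsilon>0$, choose minimizers $x_\varepsilon,x'_\varepsilon$ of the same two problems with Hessian $Q+\varepsilon I$. Lemma 4.1 gives $x_\varepsilon\le x'_\varepsilon$. By compactness and uniqueness, these points tend to $x$ and $x'$ as $\varepsilon\to0$. □

**Corollary 4.1** *For rational $Q$ and $h>0$, monotonicity of $(Q,h)$ can be decided in polynomial time.*

*Proof* If b) fails, scaling (4.1) shows that for some $S$ and $j\notin S$ the following system is feasible:

$$\mu\ge0,\quad t\ge0,\quad \mu_i=0\ \ (i\notin S),\quad (Q\mu)_i\le th_i-1\ \ (i\in S),\quad (Q\mu)_j\ge th_j+1 .$$

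It then has a solution with $\mu\le Re$, where $R$ has polynomial encoding length and depends only on the input length. This solution also violates b) for $Q+I/R$. By Lemma 4.1 and the implication a) ⇒ b), the pair $(Q+I/R,h)$ has no certificate.

If b) holds, that pair has a certificate by c). Finally, (2.1) is a linear system in $X$. □

### 4.2 Converting the problem

The input is now an arbitrary rational problem $P$.

**Algorithm-M**

1) Remove the variables with $l_i=u_i$, stopping if none remain, and rescale the others to $[0,1]$. Keep the notation $Q,c,n$ for the resulting problem.

2) Compute $\eta$ as in Lemma 3.1, and put $Q'=Q+(\eta/n)I$.

3) By linear programming, look for a matrix $X$ such that $X$ and $Q'X$ are Z-matrices and $Xe\ge e$. If there is none, report that the Hessian is not monotone. Otherwise put $h=X^{-T}e$.

4) Apply Algorithm-C to $Q',c,h,X$ with accuracy $\eta/2$, obtaining $\tilde x$.

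5) Apply Lemma 3.1 to $\tilde x$, with Hessian $Q$, and undo step 1).

□

**Theorem 4.2** *Algorithm-M runs in deterministic polynomial time on every rational instance of $P$. It either returns an exact global minimizer or correctly reports that the Hessian is not monotone. In particular, it solves every rational instance with a monotone Hessian.*

*Proof* Definition 1.1 is preserved by fixing variables, by translation and by positive diagonal scaling, with the corresponding change of $h$. So step 1) preserves monotonicity.

If $Q$ is monotone, Theorem 4.1 gives a certificate $X_0$ for $Q'$ and some positive vector. The matrix $X_0^{-1}$ is nonnegative and has no zero row, so $v=X_0^{-1}e>0$. Then $X_0\operatorname{diag}(v)$ satisfies the system in step 3). Hence a negative report is correct.

Suppose that step 3) finds $X$. By (1.1), $X^{-1}\ge0$. Thus $h>0$ and $X$ is a certificate for $(Q',h)$, and both have polynomial encoding length. On the unit box, the objective with Hessian $Q'$ exceeds $f$ by an amount between $0$ and $\eta/2$. Theorem 2.2 therefore gives $f(\tilde x)\le f^*+\eta$, and Lemma 3.1 gives an exact minimizer. Every step takes polynomial time. □

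### 4.3 Examples

The following Hessians are monotone.

i) Every symmetric Z-matrix, with $X=I$ and $h=e$.

ii) The matrices $D+khh^T$ of [5], with $h>0$. For $k\le0$ they are Z-matrices. For $k>0$ we have $(Q\mu)_i/h_i=kh^T\mu+D_{ii}\mu_i/h_i$. If $\mu\ne0$, this is largest on the support of $\mu$, so b) holds.

iii) Every positive definite $Q$ for which some $h>0$ satisfies $Q_{FF}^{-1}h_F\ge0$ for all index sets $F$, as in [17]. These vectors are the slopes of the free variables along the continuous, piecewise affine solution of $P_\lambda$.

iv) Let $M$ be a symmetric positive definite Z-matrix, let $G=M^{-1}\ge0$, and let $N$ be symmetric with nonnegative entries. Then $Q=G-GNG$ has the certificate $X=M$ for $h=Ge$, since $QX=I-GN$. The inertia of $Q$ is that of $M-N$.

v) Let $X_0$ be a certificate for $(A,h_A)$, let $X_0^TH\ge0$, and let $C$ be any symmetric Z-matrix. Then $H\ge0$, and

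$$Q=\begin{pmatrix}A&-H\\-H^T&C\end{pmatrix}$$

has the certificate $\operatorname{diag}(X_0,I)$ for $h=(h_A,e)$.

For a concrete case of v), let $A$ be symmetric of order $m$, with unit diagonal and off-diagonal entries in $[-\frac1{4m},\frac1{4m}]$. Let the entries of $H$ lie in $[1,2]$, and take $X_0=2I-ee^T/m$ and $h_A=e$. Then $X_0^TH\ge0$, and $(AX_0)_{ij}\le\frac1{2m}-\frac3{4m}<0$ for $i\ne j$.

The off-diagonal signs of $A$ are arbitrary, and $C$ may have any number of negative eigenvalues. If three indices have pairwise positive entries in $A$, no change of signs of the variables makes the objective submodular.

**Remark 4.1** Theorem 4.2 depends on the variables being continuous. For $a>0$, the function $\frac12(a^Tx-s)^2+\frac12\sum_i(x_i^2-x_i)$ has a monotone Hessian by ii). Deciding whether its minimum on $\{0,1\}^n$ is zero is the Subset Sum problem. In contrast, a submodular function stays submodular on every grid.

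## 5 A problem outside the class

This section shows that being very close to a Z-matrix cannot replace monotonicity. The proof duplicates the variables, as in roof duality [10].

**Theorem 5.1** *Problem $P$ is NP-hard even when $Q=S-\frac12gg^T$, where $S$ is a symmetric positive definite Z-matrix, $g$ is the difference of two unit vectors, and $Q$ has exactly one positive entry above the diagonal.*

*Proof* Take a Subset Sum instance $a_1,\dots,a_m,s$. For $y\in[0,1]$ put $t_0=y$ and

$$b_i=(3t_{i-1}-1)^+-(3t_{i-1}-2)^+,\qquad t_i=3t_{i-1}-2b_i\qquad(i=1,\dots,m).$$

All $b_i$ and $t_i$ lie in $[0,1]$. If $y=\sum_i2\beta_i3^{-i}$ with $\beta_i\in\{0,1\}$, then $b_i=\beta_i$ by induction. So the instance is solvable if and only if the nonnegative function

$$\Phi(y)=\sum_i\min(b_i,1-b_i)+\Big|\sum_ia_ib_i-s\Big|$$

has a zero in $[0,1]$.

We have $\min(b,1-b)=b-(2b-1)^+$ and $|v|=2v^+-v$. Hence $\Phi$ is computed by $T=O(m)$ operations $z_k=\alpha_k^+$, where $\alpha_k$ is affine in $y,z_1,\dots,z_{k-1}$ and $z_T=\Phi(y)$. The coefficients have polynomial encoding length. So does a bound $R$ for all the values $|\alpha_k|$ in these computations.

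Now regard $y\in[0,1]$ and $z_k,w_k\in[0,R]$ as independent variables. For $\omega\in(0,1)$ define

$$E=z_T+\sum_{k=1}^T\omega^{2k}\Big[\tfrac12z_k^2-z_k\alpha_k+\tfrac12(\alpha_k+w_k)^2\Big].$$

If $\alpha_k<0$, the three terms in the bracket are nonnegative. If $\alpha_k\ge0$, the bracket equals $\frac12(z_k-\alpha_k)^2+\alpha_kw_k+\frac12w_k^2$. In both cases it is nonnegative, and it vanishes exactly when $z_k=\alpha_k^+$ and $w_k=(-\alpha_k)^+$. Thus $\min E=0$ if and only if the instance is solvable.

Pass to the variables $v=(y,\omega z_1,\omega w_1,\dots,\omega^Tz_T,\omega^Tw_T)$, which range over a box $B$. Write $E(v)=\frac12v^TAv+d^Tv+E_0$. In these variables the linear part of $\omega^k\alpha_k$ has coefficients of order $\omega$. So the entries of $A+e_1e_1^T-I$ are bounded in absolute value by $\omega$ times a computable number of polynomial encoding length. Choose $\omega$, of polynomial encoding length, so that $A+e_1e_1^T$ is strictly diagonally dominant with positive diagonal.

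Split $A+e_1e_1^T=A_0+A_+$, where $A_+$ consists of the positive off-diagonal entries, and put

$$S=\begin{pmatrix}A_0&-A_+\\-A_+&A_0\end{pmatrix},\qquad g=\begin{pmatrix}e_1\\-e_1\end{pmatrix}.$$

Both $S$ and $A_0-A_+$ are symmetric, strictly diagonally dominant Z-matrices with positive diagonal, and hence positive definite. The only positive entry above the diagonal of $Q=S-\frac12gg^T$ joins the two copies of $y$.

For $x=(v,v')\in B\times(-B)$, let $\bar v=(v-v')/2\in B$ and $\delta=(v+v')/2$. Expanding gives

$$\tfrac12x^TQx+d^T(v-v')+2E_0=2E(\bar v)+\delta^T(A_0-A_+)\delta .$$

The last term is nonnegative and vanishes for $v'=-v$. So the minimum of the left-hand side is $2\min E$, which decides the instance. □

**Remark 5.1** The last condition in (2.1) cannot be weakened to the one that defines general hidden Z-matrices [6, 15], namely $X^Th+Y^Th'>0$ for some $h,h'\ge0$. For $a>0$ and $\kappa>a^Ta$, the matrix $Q=aa^T-\kappa I$ has inverse

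$$-\frac1\kappa\Big(I+\frac{aa^T}{\kappa-a^Ta}\Big),$$

which is a Z-matrix. Hence $X=Q^{-1}$, $Y=I$, $h=0$ and $h'=e$ satisfy the weaker condition. But $Q$ is the Hessian of $\frac12(a^Tx-s)^2+\frac\kappa2\sum_ix_i(1-x_i)$, whose minimum on $[0,1]^n$ is zero exactly when the Subset Sum instance is solvable.
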